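\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ubb}{\mathbb{U}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bdec}{\beta_{\mathrm{dec}}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Worst-Case Limits on Improving Biclique Tests under Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A biclique test handles interference by partitioning the possible assignments and running a randomization test within the observed part.
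A previous study raised its power by changing the score with which the parts are greedily selected.
We ask how far any such refinement can go.
We compare the most powerful biclique test, over all partitions and test statistics, with conditional randomization tests whose conditioning events may overlap and give each assignment conditional probability at most $1/n$.
For uniform designs, levels $\alpha=1/2,1/3,\dots$ and $n\ge1/\alpha$, we show that the worst-case difference in power equals $\min\{(\alpha n)^{-1/4},\alpha^{-1/2}n^{-1/3}\}$ up to absolute constant factors.
The lower bound holds in a spatial interference model with an additive effect and exponential base outcomes.
For non-uniform designs, the difference can be arbitrarily close to $1-\alpha$ for every such $n$.
We also determine, to within $\alpha/2$, the best guarantee obtainable from a greedy score that depends on the exposure pattern of a biclique, when randomized tests are allowed, ties are broken adversarially and the benchmark power is a multiple of $\alpha$.
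\end{abstract}

\section{Introduction}
In many experiments, treating one unit changes the outcomes of other units.
A hypothesis about such interference usually determines only some of the unobserved potential outcomes, so Fisher's randomization test is not available.
Conditional randomization tests avoid this difficulty by working within a set of units and assignments where all the required outcomes can be imputed \citep{Aronow,Athey,Basse}.

\citet{Puelz} identified these sets with the bicliques of a bipartite graph.
Their \emph{biclique test} fixes in advance a family of bicliques that partitions the assignments, called a biclique decomposition, and builds it by repeatedly taking a large biclique.
They noted that the method of \citet{Basse} uses overlapping bicliques instead, and chooses at random among those containing the observed assignment.
Partitions are also the starting point of the general formulation of \citet{Zhang}.

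Later, \citet{YS} extended the power analysis of \citet{Krieger} and obtained a score $\hat\Theta_0$ that reflects the exposure pattern of a biclique.
Selecting bicliques by this score gave higher power in their simulations.
This leaves two questions.
How much power remains out of reach for every decomposition?
And how much can be guaranteed by a better score?

In this paper, we answer both questions in the worst case.
Say that a conditioning mechanism has size at least $n$ if no assignment has conditional probability above $1/n$, and put
\begin{equation}\label{eq:Delta}
\Delta(\alpha,n)=\min\bigl\{(\alpha n)^{-1/4},\ \alpha^{-1/2}n^{-1/3}\bigr\}\qquad(n\ge1/\alpha).
\end{equation}
Our main result is a lower bound (Theorem~\ref{lower}).
Whenever $1/\alpha$ is an integer, we construct a uniform design with exponential base outcomes in which every biclique test falls short of a mechanism of size at least $n$ by a constant multiple of $\Delta(\alpha,n)$.
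No example with a uniform design has a gap of larger order (Theorem~\ref{upper}).
Thus the exponent at a fixed level is exactly $1/3$, and there is a different regime below $n=\alpha^{-3}$.
For non-uniform designs, a decomposition can lose essentially all the power (Proposition~\ref{nonuniform}).

For the second question, suppose that some decomposition has power close to one and that randomized tests are allowed.
Greedy maximization of $\hat\Theta_0$ may give power at most $2\alpha$.
Using the exact power as the score guarantees about $1/2$.
With adversarial tie-breaking, no score computed from the exposure pattern guarantees more than $(1+\alpha)/2$ (Theorem~\ref{greedy}).

The closest earlier results are Theorem~3 of \citet{Puelz} and Theorem~4 of \citet{YS}, which evaluate the power within a single biclique.
Our bounds come from the competition between bicliques for the same assignments.
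They also differ from the impossibility results of \citet{Gao}, which concern specification testing rather than a comparison of conditioning methods.
Replacing a random choice by a partition is a form of purification, studied in other settings by \citet{DWW} and \citet{Aumann}.
The proof of Theorem~\ref{upper} uses the Gram--Schmidt walk of \citet{BDGL}, with vectors augmented as in \citet{HSSZ}.
It applies the walk by repeated halving, a standard device in discrepancy theory \citep{LSV,DM}.

Section~\ref{review} reviews the tests and fixes notation.
Section~\ref{main} states the results, and Section~\ref{conclusion} discusses their scope.
The proofs are collected in the Appendix.

\section{Conditional randomization tests and biclique tests: a review}\label{review}

\subsection{Notation and formulation of power}
Let $\Ubb$ be a finite set of units.
The assignment is drawn from a known design $P(z)$ whose support $\Zbb\subseteq\{0,1\}^{\Ubb}$ has $m$ elements.
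The design is \emph{uniform} if $P(z)=1/m$ on $\Zbb$.
Under $z$, unit $i$ has exposure $f_i(z)\in\{0,1,2\}$ and potential outcome $Y_i(z)$.
The null hypothesis states that $Y_i(z)=Y_i(z')$ whenever $f_i(z),f_i(z')\in\{0,1\}$.

A \emph{biclique} is a pair $C=(U,\Zcal)$ with $U\subseteq\Ubb$ and $\emptyset\ne\Zcal\subseteq\Zbb$ such that its \emph{exposure matrix} $(f_i(z))_{i\in U,z\in\Zcal}$ has all entries in $\{0,1\}$.
We allow $U=\emptyset$.
A \emph{conditioning mechanism} $P(C|z)$ draws a biclique containing the observed assignment.
We write $P(C)$ for its marginal law and $\pi_C(z)=P(z|C)$.

\begin{defi}[Size of a mechanism]
A mechanism has size at least $n$ if $\pi_C(z)\le1/n$ for all $z$ and all $C$ with $P(C)>0$.
\end{defi}

\begin{defi}[Conditional test]
A test of level $\alpha$ is a family of rejection probabilities $\phi_C(z,y)\in[0,1]$, depending on the outcomes $y$ only through $y_U$, such that
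\begin{equation}\label{eq:level}
\sum_z\pi_C(z)\phi_C(z,y)\le\alpha\quad\text{for all }C\text{ and }y.
\end{equation}
\end{defi}

This covers the usual conditional p-value for any test statistic, and it also allows randomized decisions.
An \emph{alternative} is a distribution of the potential outcomes, possibly a point mass, independent of the assignment and of all auxiliary randomization.
The power of a test is
\[
\sum_CP(C)\sum_z\pi_C(z)\,\Exp\,\phi_C(z,Y(z)).
\]

\subsection{Biclique tests}
A \emph{biclique decomposition} $\Ccal$ is a family of bicliques whose assignment sets, called \emph{cells}, partition $\Zbb$.
A biclique test conditions on the cell containing the observed assignment, so $\pi_C$ is proportional to $P$ on that cell.
For a fixed level and alternative, let $\beta(C)$ be the largest power on $C$ under this distribution, and define
\[
\beta(\Ccal)=\sum_{C=(U,\Zcal)\in\Ccal}P(\Zcal)\beta(C),\qquad \bdec=\max_{\Ccal}\beta(\Ccal).
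\]
No rule that chooses a decomposition independently of the observed data can exceed $\bdec$, even with knowledge of the alternative and unlimited computation.

We always have $\beta(C)\ge\alpha$.
Equality holds if $C$ has no unit or only one assignment, and we call such bicliques \emph{trivial}.
Given a score on bicliques, the \emph{greedy algorithm} repeatedly selects a nontrivial biclique of highest score on the remaining assignments and removes its assignments.
When none is left, the remaining assignments become singleton cells.
The score of \citet{Puelz} is $|U||\Zcal|$, and that of \citet{YS} is
\[
\hat\Theta_0=\sqrt{|U|\,\hat p(1-\hat p)(1-\hat\rho)}.
\]
Here $\hat p$ is the proportion of ones in the exposure matrix and $\hat\rho\in[0,1]$.
When all columns have the same number of ones, $\hat\rho$ is the positive part of the average correlation between distinct columns.

\subsection{Models used in the examples}\label{models}
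All our examples have an additive effect: for exposures $0$ and $1$,
\begin{equation}\label{eq:model}
Y_i(z)=Y_{0,i}+\tau f_i(z),
\end{equation}
where $\tau>0$ and the base outcomes $Y_{0,i}$ are i.i.d.
Up to a shift, this is the model of \citet{YS}.
We use their two base distributions, the normal distribution $N(0,1)$ and the exponential distribution $Ex(1)$.
Under \eqref{eq:model},
\begin{equation}\label{eq:columns}
\beta(C)\le h\alpha\quad\text{if the exposure matrix of $C$ has at most $h$ distinct columns.}
\end{equation}
Indeed, assignments with the same column give the same law of $Y_U$, so by \eqref{eq:level} they contribute at most $\alpha$ in total.

We specify examples by their tables of exposures.
Every table can be realized by spatial interference, where a unit has exposure $2$ if it is treated, $1$ if it is untreated but has a treated neighbor, and $0$ otherwise.
Give each unit $i$ a neighbor $i'$ and place the pairs far apart.
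The treatments $(z_i,z_{i'})=(0,0),(0,1),(1,1)$ give $f_i(z)=0,1,2$.
To make the assignment vectors distinct, add for each assignment an isolated unit that is untreated only under that assignment.
The added units never have exposure $1$, so within any biclique their outcomes are independent noise and can be ignored.

One building block is used several times.
Given a set of assignments partitioned into classes, a \emph{group} on this set has one unit for each class and one extra unit.
The unit of a class has exposure $1$ on that class and $0$ on the other classes.
The extra unit has exposure $1$ on the whole set.
All these units have exposure $2$ outside the set.
As $\tau\to\infty$, the largest outcome among the class units identifies the class of the observed assignment with probability tending to one.

\section{Limits of improving biclique tests}\label{main}

\subsection{Arbitrary decompositions under uniform designs}

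\begin{thm}[Lower bound]\label{lower}
There is an absolute constant $c_1>0$ with the following property.
Let $k\ge2$ be an integer, $\alpha=1/k$ and $n\ge k$.
There is a spatial interference model with a uniform design and outcomes \eqref{eq:model}, $Y_{0,i}\sim Ex(1)$, in which a level-$\alpha$ test based on a mechanism of size at least $n$ has power at least
\[
\bdec+c_1\Delta(\alpha,n).
\]
\end{thm}

The mechanism in this example chooses uniformly among those members of a fixed family of bicliques that contain the observed assignment.
Hence it has the form that \citet[Section~4.2]{Puelz} attribute to \citet{Basse}.
The next theorem shows that the example is extremal up to the constant.

\begin{thm}[Sharpness]\label{upper}
There is an absolute constant $c_2$ with the following property.
Let the design be uniform, $\alpha\in(0,1)$ and $n\ge1/\alpha$.
For every mechanism of size at least $n$, there is a random decomposition, independent of the data, such that each level-$\alpha$ test $\phi$ for the mechanism has a level-$\alpha$ biclique counterpart $\phi^*$ with
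\begin{equation}\label{eq:pointwise}
\Exp\,\phi^*(z,y)\ge\sum_CP(C|z)\phi_C(z,y)-c_2\Delta(\alpha,n)\quad\text{for all }z,y.
\end{equation}
Moreover, for any alternative, some fixed decomposition with a non-randomized test has power at least that of $\phi$ minus $c_2\Delta(\alpha,n)$.
\end{thm}

The two exponents have the following informal explanation.
Suppose that cells of about $K$ assignments are cut out of bicliques of $n$ assignments, and let $\eta=K/n$.
A small cell represents its biclique poorly, which costs about $(\alpha K)^{-1/2}$.
A large cell takes assignments that other cells need and distorts their composition.
If the cells are chosen independently, this distortion costs $\eta^{1/2}$.
If they are balanced against each other, it costs $\min\{\eta^{1/2},\alpha^{-1/2}\eta\}$.
Minimizing the total over $K$ gives \eqref{eq:Delta}.
Theorem~\ref{lower} shows that no choice of cells, of whatever sizes and compositions, avoids this trade-off.

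\subsection{Examples with normal base outcomes}
We have not optimized $c_1$.
The following example shows that the gap can be large at $\alpha=0.05$ and $n=20$, which is the minimum number of assignments per biclique imposed by \citet{YS}.

\begin{ex}
Take $21$ groups and the uniform design on $210$ assignments, indexed by the pairs of groups.
Each group is placed on the $20$ pairs containing it, with singleton classes.
The mechanism chooses one of the two groups in the observed pair with equal probabilities.
Each resulting biclique satisfies Assumptions~1 and~2 of \citet{YS}, with $21$ units, $p=2/21$, $\rho=17/38$ and $\Theta=\tau$.
By their Theorem~4, the power of the difference-in-means test tends to one as $\tau\to\infty$.

Now consider any decomposition.
Call two assignments linked if they share a biclique of the decomposition that has at least one unit.
Linked assignments have a common group, so they involve exactly three groups.
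Each triple of groups accounts for at most one linked pair, because its three assignments have no common group.
By \eqref{eq:columns},
\[
\bdec\le0.05\Bigl(1+\frac{2}{210}\binom{21}{3}\Bigr)<0.69\quad\text{for every }\tau.
\]
A non-randomized test needs $20$ assignments in a cell to reject at all, as noted by \citet{Hennessy}.
Any two groups share an assignment, so at most one cell with a unit is that large.
Such a test therefore has power at most $20/210+0.05<0.15$.
\end{ex}

Uniformity of the design cannot be dropped from Theorem~\ref{upper}.

\begin{prop}[Non-uniform designs]\label{nonuniform}
Let $\alpha\in(0,1)$, $\varepsilon>0$ and let $n\ge1/\alpha$ be an integer.
There is a spatial interference model with outcomes \eqref{eq:model}, $Y_{0,i}\sim N(0,1)$, in which a level-$\alpha$ test based on a mechanism of size at least $n$ has power at least $1-\varepsilon$, while $\bdec\le\alpha+\varepsilon$.
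\end{prop}

\subsection{Greedy decompositions}
We now keep the greedy algorithm and vary only its score.
A score is \emph{local} if it depends on a biclique only through its exposure matrix, up to permutations of rows and columns.
It may also depend on $\alpha$, $\tau$ and the base distribution.
The scores $|U||\Zcal|$ and $\hat\Theta_0$ are local, and so is $\beta(C)$ under \eqref{eq:model} and a uniform design.

\begin{thm}[Limits of changing the score]\label{greedy}
Let $\Ccal$ be the output of the greedy algorithm.
\begin{description}
\item[(a)] For any design, alternative and level, the score $\beta(C)$ gives
\[
\beta(\Ccal)\ge\alpha+\tfrac12(\bdec-\alpha)^2.
\]
\end{description}
Now let $\alpha=1/k$ for an integer $k\ge2$, and let $\varepsilon>0$.
The following examples exist among spatial interference models with uniform designs and outcomes \eqref{eq:model}, $Y_{0,i}\sim N(0,1)$.
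\begin{description}
\item[(b)] For every local score and every $b\in\{2\alpha,3\alpha,\dots,1\}$, there is an example with $\bdec\ge b-\varepsilon$ in which, for some way of breaking ties,
\[
\beta(\Ccal)\le\alpha+\tfrac12b(b-\alpha).
\]
\item[(c)] For the scores $|U||\Zcal|$ and $\hat\Theta_0$, there is an example with $\bdec\ge1-\varepsilon$ and $\beta(\Ccal)\le2\alpha$, however ties are broken.
For any even $h\ge2$, such an example also exists when the algorithm is restricted to bicliques with at least $h$ assignments.
\end{description}
\end{thm}

At $\bdec=b$, the bounds in (a) and (b) differ by less than $\alpha/2$.
For $\alpha=0.05$ and $\bdec$ tending to one, the guarantee of $\hat\Theta_0$ is at most $0.1$, whereas the best guarantee of a local score lies between $0.501$ and $0.525$.
The good decompositions in (b) and (c) can have arbitrarily large cells.
Thus, unlike the loss in Theorem~\ref{lower}, the loss from greedy selection does not vanish as the available bicliques grow.

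\section{Conclusion}\label{conclusion}
We have bounded what can be achieved by refining the selection of bicliques.
Under uniform designs and with $1/\alpha$ an integer, the worst-case power lost by insisting on a partition has order exactly $\Delta(\alpha,n)$.
Under general designs, nearly all the power can be lost.
Greedy selection by a local score, with adversarial tie-breaking, can lose about half of the power of an almost perfect decomposition.

These are worst-case statements, and they do not conflict with the gains simulated by \citet{YS}.
The example in Theorem~\ref{lower} has very many units and uses exponential base outcomes.
For normal base outcomes Theorem~\ref{upper} still applies, but we have not determined whether its order is sharp.
Our lower bounds concern decompositions chosen independently of the data, so they do not cover methods that first build a sample of assignments around the observed one.
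Finally, Theorem~\ref{upper} starts from a given mechanism, and we make no claim about the cost of finding a good one.

\appendix
\section{Proofs}
We write $[s]=\{1,\dots,s\}$ and $x_+=\max\{x,0\}$.
All constants implied by $O(\cdot)$ are absolute.

\subsection{Proofs of theorems and propositions}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Step 1: the model.}
Let $\Lambda$ and $c_0$ be the constants of Lemma~\ref{hypergraph}, and let $c=\min\{c_0/7,1/64\}/16$.
Put
\[
d=\min\{(\alpha n)^{1/2},n^{1/3}\},\quad D=\lceil d/c^2\rceil,\quad r=\lceil\Lambda D/k\rceil,\quad B=rk,\quad M=D^2,\quad n'=BM.
\]
Since $d\ge1$,
\begin{equation}\label{eq:parameters}
n'\ge\max\{kD^2,D^3\}\ge n,\qquad rD\le D+\Lambda\alpha D^2=O(\Delta(\alpha,n)^{-2}).
\end{equation}
Let $(V,\Ecal)$ be the hypergraph of Lemma~\ref{hypergraph} for $D$ and $B$.
The design is uniform on $\Zbb=V\times[M]$.
We call $\{v\}\times[M]$ the \emph{block} of $v$.
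For an edge $E$, let $\Zcal_E=E\times[M]$, which has $n'$ elements.

Each unit $i$ is described by a domain and a subset $A_i$ of the domain.
Its exposure is $0$ on $A_i$, $1$ on the rest of the domain, and $2$ elsewhere.
There are two kinds of families of units.
\begin{itemize}
\item The \emph{global family} has domain $\Zbb$. It has one unit for each map $\chi:\Zbb\to[k]$, with $A_i=\chi^{-1}(1)$.
\item The \emph{family of an edge} $E$ has domain $\Zcal_E$. It has one unit for each $r$-element subset $E'\subset E$, with $A_i=E'\times[M]$.
\end{itemize}
Within each family, replicate the units equally often so that every family has $kG$ units, for a common integer $G\ge2$.
Each assignment in the domain of a family then lies in exactly $G$ of its sets $A_i$.
Choose $\tau$ so that $\theta=1-e^{-\tau}$ equals $1/G$, and put $a=(1-\theta)^G\in[1/4,1/2]$.

\emph{Step 2: the best power on a cell.}
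Adding units cannot lower the best power, so we equip a cell $S$ with all the families whose domains contain it.
If $S$ lies in one block, the exposures in the edge families are constant on $S$, and we discard these uninformative families.
Call $S$ \emph{regular} if it meets at least two blocks and lies in some $\Zcal_E$.
This edge $E=E(S)$ is unique, because two edges share at most one vertex.
The number of families in use is thus $h=2$ for a regular cell and $h=1$ otherwise.

For an outcome vector $y\ge0$ on these families, let $F=\{i:y_i<\tau\}$ and $A_F=\bigcap_{i\in F}A_i$, with $A_\emptyset=\Zbb$.
Every $z\in S$ gives exposure $1$ to exactly $h(k-1)G$ of the units.
Hence the density of the outcomes under $z$ is
\[
\exp\Bigl(h(k-1)G\tau-\sum_iy_i\Bigr)\ind\{z\in A_F\}.
\]
All the assignments in $S\cap A_F$ have the same likelihood.
By \eqref{eq:level}, an optimal test therefore gives them total rejection probability $\min\{|S\cap A_F|,\alpha|S|\}$.
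Under $z\in S\cap A_F$, the set $F$ occurs with probability $\theta^{|F|}(1-\theta)^{hG-|F|}$.
Writing $L(S)$ for $|S|$ times the smallest type II error probability on $S$, we get
\begin{equation}\label{eq:miss}
L(S)=\sum_F\theta^{|F|}(1-\theta)^{hG-|F|}\bigl(|S\cap A_F|-\alpha|S|\bigr)_+.
\end{equation}

\emph{Step 3: the mechanism.}
Given an assignment in the block of $v$, choose one of the $D$ edges $E\ni v$ uniformly and condition on $S=\Zcal_E$.
The conditional law is uniform on $S$, so the mechanism has size at least $n'\ge n$.

In \eqref{eq:miss}, the empty set contributes $a^2(1-\alpha)n'$.
A set $F$ containing an edge unit contributes nothing, since then $|S\cap A_F|\le rM=\alpha n'$.
For a nonempty set $F$ of global units,
\[
\bigl(|S\cap A_F|-\alpha n'\bigr)_+\le\sum_{z\in S\cap A_F}\ \sum_{i\in F}\Bigl(1-\frac{\alpha n'}{|S\cap A_i|}\Bigr)_+.
\]
Under $z\in A_i$, the event $i\in F$ has probability $\theta$.
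These sets therefore contribute at most
\[
\theta\sum_{i\text{ global}}\bigl(|S\cap A_i|-\alpha n'\bigr)_+=k\,\Exp\bigl(\Bin(n',\alpha)-\alpha n'\bigr)_+\le\tfrac12\sqrt{kn'}.
\]
Thus the best power $\beta^*$ for the mechanism satisfies
\begin{equation}\label{eq:mechanism}
1-\beta^*\le a^2(1-\alpha)+\frac1{2D\sqrt r}.
\end{equation}

\emph{Step 4: an arbitrary decomposition.}
For an irregular cell, the term $F=\emptyset$ gives
\begin{equation}\label{eq:irregular}
L(S)\ge a(1-\alpha)|S|\ge a^2\bigl\{(1-\alpha)|S|+|S|/2\bigr\}.
\end{equation}
For a regular cell and $v\in E(S)$, let $e^S_v$ be the number of elements of $S$ in the block of $v$, minus $|S|/B$.
These numbers sum to zero.
Keep only the terms with $|F|\le1$ in \eqref{eq:miss}, and note that each singleton has weight at least $a^2/G$.
For a uniformly chosen global unit, $|S\cap A_i|$ is $\Bin(|S|,\alpha)$.
For an edge unit, $|S\cap A_i|-\alpha|S|=\sum_{v\in E'}e^S_v$.
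Lemma~\ref{moments} therefore gives
\begin{equation}\label{eq:regular}
L(S)\ge a^2\Bigl\{(1-\alpha)|S|+\omega(|S|)+\frac{\|e^S\|_1}{7\sqrt r}\Bigr\},\qquad\omega(s)=\frac{s}{4\sqrt{1+3\alpha s}}.
\end{equation}
The function $\omega$ is increasing, and it is subadditive because $\omega(s)/s$ decreases.

Fix a decomposition $\Ccal$.
Let $n'x_E$ be the total size of its regular cells with $E(S)=E$.
Let $o_v$ count the assignments in the block of $v$ that lie in irregular cells.
Since the cells partition each block,
\[
M\Bigl(1-\sum_{E\ni v}x_E\Bigr)=o_v+\sum_{S\text{ regular},\,E(S)\ni v}e^S_v.
\]
Sum \eqref{eq:irregular} and \eqref{eq:regular} over the cells, apply the triangle inequality to this identity, and divide by $m=M|V|$.
This yields
\begin{equation}\label{eq:tradeoff}
\frac{1-\beta(\Ccal)}{a^2}\ge1-\alpha+\frac1{7\sqrt r\,|V|}\sum_v\Bigl|1-\sum_{E\ni v}x_E\Bigr|+\frac1m\sum_E\omega(n'x_E).
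\end{equation}
If at most a quarter of the edges have $x_E>1/(2D)$, the term with the sum over $v$ is at least $c_0/(7\sqrt{rD})$ by Lemma~\ref{hypergraph}.
Otherwise, since $|\Ecal|=Dm/n'$ and $\alpha n'=rD^2$, the last term is at least
\[
\frac{D}{4n'}\,\omega\Bigl(\frac{n'}{2D}\Bigr)=\frac1{32\sqrt{1+3rD/2}}\ge\frac1{64\sqrt{rD}}.
\]
As $a^2\ge1/16$, both cases give $1-\beta(\Ccal)\ge a^2(1-\alpha)+c/\sqrt{rD}$.
Combining this with \eqref{eq:mechanism} and $D\ge c^{-2}$, we obtain
\[
\beta^*-\bdec\ge\frac1{\sqrt{rD}}\Bigl(c-\frac1{2\sqrt D}\Bigr)\ge\frac{c}{2\sqrt{rD}}.
\]
The claim follows from \eqref{eq:parameters}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Write $k=1/\alpha$ and $\Delta=\Delta(\alpha,n)$.
Put $K=\max\{\sqrt{kn},n^{2/3}\}$ and $\eta=K/n$.
Considering the cases $n\le k^3$ and $n\ge k^3$ separately, we find
\begin{equation}\label{eq:K}
\sqrt{k/K}=\Delta,\qquad\eta\le\min\{\sqrt\eta,\sqrt k\,\eta\}\le\Delta.
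\end{equation}
By taking $c_2\ge1000$, we may assume $\Delta\le10^{-3}$.
By increasing $\phi$, we may assume equality in \eqref{eq:level}.

\emph{Step 1: thinning the bicliques.}
Choose an integer $J\ge1$ so large that $K_0=2^{-J}K$ times the number of bicliques is at most $\eta$, and put $K_t=2^tK_0$.
Let $I_0$ index a list containing $\lfloor mP(C)/K_0\rfloor$ copies of each $C$.
We write $U_i,\pi_i,\phi_i$ for the objects belonging to entry $i$.

Given $I_{t-1}$, draw signs $(\epsilon_i)_{i\in I_{t-1}}$ as in Lemma~\ref{signs}, and set $I_t=\{i:\epsilon_i=1\}$, for $t=1,\dots,J$.
For numbers $u_C\in[0,1]$, define
\[
\ell^u_t(z)=K_t\sum_{i\in I_t}\pi_i(z)u_i,
\]
and write $\ell_t$ when $u\equiv1$.
Uniformity gives $P(C|z)=mP(C)\pi_C(z)$, and hence
\begin{equation}\label{eq:start}
0\le\sum_CP(C|z)u_C-\ell^u_0(z)\le\eta.
\end{equation}
The increment of $\ell^u(z)$ in round $t$ is $K_{t-1}\sum_{i\in I_{t-1}}\epsilon_i\pi_i(z)u_i$.
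Conditionally on the earlier rounds it has mean zero, and Lemma~\ref{signs} gives, for every $w\in\Rbb^{\Zbb}$,
\begin{align}
\Exp\bigl[(\ell^u_t(z)-\ell^u_{t-1}(z))^2\bigm|\text{past}\bigr]&\le80K_{t-1}\ell_{t-1}(z)/n,\label{eq:inc1}\\
\Exp\bigl[\langle w,\ell_t-\ell_{t-1}\rangle^2\bigm|\text{past}\bigr]&\le80K_{t-1}^2\|w\|_2^2/n.\label{eq:inc2}
\end{align}
In particular, $\ell^u_J(z)$ has mean $\ell^u_0(z)$ and variance at most $80\eta$.

\emph{Step 2: conditioning on a surviving biclique.}
Let $\Exp^i$ denote expectation conditional on $i\in I_J$, an event of probability $2^{-J}$.
An entry that is still present survives the next round with probability $1/2$, whatever the past.
Under $\Exp^i$, the signs in round $t$ given the past therefore have their original law conditioned on $\epsilon_i=1$.
That original law is invariant under $\epsilon\mapsto-\epsilon$, so this conditioning preserves the expectation of every even function of $\epsilon$.
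Hence \eqref{eq:inc1} and \eqref{eq:inc2} also hold under $\Exp^i$.

If $\Exp^i\ell_s(z)\le2$ for all $s<t$, then \eqref{eq:inc1} and Minkowski's inequality give
\[
\bigl\{\Exp^i(\ell_t(z)-\ell_0(z))^2\bigr\}^{1/2}\le\sum_{s<t}\sqrt{160K_s/n}\le31\sqrt\eta\le1.
\]
This implies $\Exp^i\ell_t(z)\le2$, so the bound holds for all $t$ by induction.
Put $e=\ell_J-1$.
Applying Minkowski's inequality also to \eqref{eq:inc2}, and using \eqref{eq:start}, we obtain
\begin{equation}\label{eq:error}
\Exp^ie(z)^2\le32^2\eta,\qquad\Exp^i|\langle w,e\rangle|\le\frac{9K}{\sqrt n}\|w\|_2+\eta\|w\|_1.
\end{equation}

\emph{Step 3: the decomposition and the test.}
Let $g(z)=(2-\ell_J(z))_+\in[0,2]$.
Given $I_J$, place each $z$ independently in the cell $S_i$ with probability $K\pi_i(z)g(z)$, for $i\in I_J$.
These probabilities sum to $\ell_J(z)g(z)\le1$.
With the remaining probability, make $z$ a singleton cell on which we never reject.
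Each nonempty $S_i$ forms a biclique with $U_i$, so this defines a decomposition that does not depend on $\phi$.
On $S_i$, put
\[
\phi^*(z,y)=\phi_i(z,y)\min\Bigl\{1,\ \frac{\alpha|S_i|}{\sum_{z'\in S_i}\phi_i(z',y)}\Bigr\},
\]
where the minimum is $1$ if the denominator vanishes.
This test satisfies \eqref{eq:level}.

\emph{Step 4: the loss.}
Fix $z$ and $y$.
Let $\psi_i=k\phi_i(\cdot,y)-1$ and $W_i=\sum_{z'\in S_i}\psi_i(z')$.
The minimum in the definition of $\phi^*$ is at least $1-(W_i)_+/|S_i|$.
Given $I_J$, the law of $S_i$ conditional on $z\in S_i$ is the law of $S_i\cup\{z\}$, and adding $z$ increases $W_i$ by at most $k$.
Set
\[
\delta_i=\ind\{|S_i|<K/4\}+4(|W_i|+k)/K,\qquad u_C=\phi_C(z,y).
\]
Then, using $g\le2$,
\begin{equation}\label{eq:split}
\Exp\,\phi^*(z,y)\ge\Exp[g(z)\ell^u_J(z)]-2\sum_{i\in I_0}K_0\pi_i(z)\,\Exp^i\delta_i.
\end{equation}
Since $g\ge2-\ell_J$, Step 1 and the Cauchy--Schwarz inequality bound the first term from below by
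\[
(2-\ell_0(z))\ell^u_0(z)-80\eta\ge\sum_CP(C|z)\phi_C(z,y)-81\eta.
\]
The weights $K_0\pi_i(z)$ sum to at most one, so \eqref{eq:pointwise} follows once we show $\Exp^i\delta_i=O(\Delta)$.

Given $I_J$, the size $|S_i|$ has mean at least $K(1-\langle\pi_i,|e|\rangle)$ and variance at most its mean.
By \eqref{eq:error}, this mean is below $K/2$ with probability $O(\eta)$.
Chebyshev's inequality then gives
\[
\Exp^i\ind\{|S_i|<K/4\}\le O(\eta)+8/K.
\]
Next, let $w(z')=\pi_i(z')\psi_i(z')$.
Equality in \eqref{eq:level} gives
\[
\sum_{z'}w(z')=0,\qquad\|w\|_1\le2,\qquad\langle\pi_i,\psi_i^2\rangle\le k,\qquad\|w\|_2^2\le k/n.
\]
Given $I_J$, the sum $W_i$ has mean $K\langle w,g\rangle$ and variance at most $2Kk$.
Because $g=1-e+(e-1)_+$ and $(e-1)_+\le e^2/4$,
\[
|\langle w,g\rangle|\le|\langle w,e\rangle|+\tfrac14\langle|w|,e^2\rangle.
\]
By \eqref{eq:error}, the last term has $\Exp^i$-mean $O(\eta)$.
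The two bounds in \eqref{eq:error} also give $\Exp^i|\langle w,e\rangle|\le\min\{64\sqrt\eta,\,11\sqrt k\,\eta\}$.
Consequently, by \eqref{eq:K},
\[
\Exp^i\delta_i=O\bigl(\sqrt{k/K}+\min\{\sqrt\eta,\sqrt k\,\eta\}\bigr)=O(\Delta).
\]

\emph{Step 5: removing the randomization.}
Fix an alternative.
By the Neyman--Pearson lemma, a best test on $S_i$ rejects the $\lfloor\alpha|S_i|\rfloor$ assignments of largest likelihood and randomizes on the next one, with ties ordered in a fixed way.
Omitting the randomized rejection retains at least the fraction $1-k/|S_i|$ of its power.
The total loss is at most $k|I_J|/m$, whose mean is at most $k/K=\Delta^2$.
Now integrate \eqref{eq:pointwise}, choose a realization of the decomposition that is at least as good as the average, and enlarge $c_2$ by one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{nonuniform}]
Take an integer $q\ge\max\{2,1/\varepsilon\}$.
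Index the assignments by the nodes of the complete $q$-ary tree with levels $0,\dots,n-1$, and give each node at level $l$ probability $q^{-l}/n$.
Place a group with singleton classes on each path from the root to a leaf.
Given $z$, the mechanism chooses a path through $z$ uniformly.
Every pair consisting of a path and a node on it has probability $q^{-(n-1)}/n$, so $\pi_C$ is uniform on $n$ assignments.
Reject if the unit of the observed node has the largest outcome among the class units.
This test has level $1/n\le\alpha$, and its power tends to one as $\tau\to\infty$.

In a decomposition, a cell without units has power at most $\alpha$.
Any other cell lies on a path.
Its node nearest to the root has conditional probability at least $1-1/q$, and by \eqref{eq:level} this node contributes at most $\alpha$ to the power.
The other nodes contribute at most $1/q\le\varepsilon$.
\end{proof}

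\begin{proof}[Proof of Theorem~\ref{greedy}]
(a) Let $C=(U,\Zcal)$ belong to an optimal decomposition, and let $\phi$ be a best test on $C$.
Suppose that the algorithm has removed a fraction $t<1$ of the probability of $\Zcal$.
On the remainder, the test $(1-t)\phi$ has level $\alpha$ and power at least $\beta(C)-t$.
If this exceeds $\alpha$, the remainder is nontrivial and is available to the algorithm.
Hence the next cell has power at least $\max\{\alpha,\beta(C)-t\}$.
This bound is nonincreasing in $t$.
Averaging the power of the cell containing $z$ over $z\in\Zcal$ therefore gives at least
\[
\int_0^1\max\{\alpha,\beta(C)-t\}\,dt=\alpha+\tfrac12(\beta(C)-\alpha)^2.
\]
Average over $C$ and apply Jensen's inequality.

(b) We adapt the classical bad example for greedy set cover \citep{Johnson}.
Write $b=(j+1)\alpha$ and fix any integer $M\ge1$.
The \emph{template} is a group on $kM$ assignments, with classes $A_1,\dots,A_j$ of size $M$ and a class $A_0$ of size $(k-j)M$.
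Consider the test that estimates the class by the largest outcome among the class units, and rejects each assignment in the estimated class $A$ with probability $M/|A|$.
It has level $\alpha$ and its power tends to $b$ as $\tau\to\infty$.
Fix $\tau$ so that its power is at least $b-\varepsilon$.
The design is uniform on $(kM)!$ disjoint copies of the template, so $\bdec\ge b-\varepsilon$.

For $l=1,\dots,j$, let $H_l$ be a nontrivial biclique of highest score in the template restricted to $A_0\cup\dots\cup A_l$, and let $h_l\le kM$ be its number of assignments.
Partition the union of all the copies of $A_l$ into sets of $h_l$ assignments, each set drawing on $h_l$ different copies.
Call these sets \emph{decoys}.
Identify each decoy with the assignments of $H_l$.
Give it new units that reproduce the exposures of all the template units on these assignments and have exposure $2$ elsewhere.
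Each decoy then carries a copy of $H_l$.

A decoy and a copy of the template share at most one assignment.
So a nontrivial biclique takes all its units from a single decoy or a single copy.
Suppose that the copies of $A_{l+1},\dots,A_j$ have been removed.
The exposure matrix of every remaining nontrivial biclique then occurs in the template restricted to $A_0\cup\dots\cup A_l$, and its score is at most that of $H_l$.
This remains true in the spatial realization of Section~\ref{models}, provided that the added neighbors are counted among the template units.

The algorithm may therefore select all the decoys for $l=j$, then all those for $l=j-1$, and so on.
By \eqref{eq:columns}, a decoy for $l$ has power at most $(l+1)\alpha$.
Afterwards only the copies of $A_0$ remain, and on them every cell has power $\alpha$.
Thus
\[
\beta(\Ccal)\le\sum_{l=1}^j(l+1)\alpha^2+(1-j\alpha)\alpha=\alpha+\tfrac12b(b-\alpha).
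\]

(c) The unrestricted algorithm is the case $h=2$.
Take the copies of the template from (b), with $b=1$ and $M\ge h$, but use different decoys.
Partition all the assignments into decoys of size $h$, each drawing on $h$ different copies.
Split each decoy into two halves.
For each half, add $N'$ units with exposure $1$ on that half, $0$ on the other half, and $2$ elsewhere.
The resulting biclique has $\hat p=1/2$ and $\hat\rho=0$, so its two scores are $2N'h$ and $\sqrt{N'/2}$.
The scores of bicliques within a copy of the template are bounded independently of $N'$.
For large $N'$, every selected cell is therefore a whole decoy, whose power is at most $2\alpha$ by \eqref{eq:columns}.
\end{proof}

\subsection{Lemmas}

\begin{lem}\label{moments}
Let $k\ge2$, $r\ge1$ and $s\ge1$ be integers, $\alpha=1/k$ and $B=rk$.
Then
\[
k\,\Exp(\Bin(s,\alpha)-\alpha s)_+\ge\frac{s}{4\sqrt{1+3\alpha s}}.
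\]
If the entries of $e\in\Rbb^B$ sum to zero and $E'$ is a uniformly random $r$-element subset of $[B]$, then
\[
k\,\Exp\Bigl(\sum_{v\in E'}e_v\Bigr)_+\ge\frac{\|e\|_1}{7\sqrt r}.
\]
\end{lem}

\begin{proof}
For a nondegenerate centered variable $X$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
2\,\Exp X_+=\Exp|X|\ge(\Exp X^2)^{3/2}(\Exp X^4)^{-1/2}.
\end{equation}
The centered binomial variable has variance $\sigma^2\in[\alpha s/2,\alpha s]$ and fourth moment at most $\sigma^2+3\sigma^4$.
This proves the first claim.

For the second, draw $v_1,v_1',\dots,v_r,v_r'$ from $[B]$ without replacement and put $\xi_l=e_{v_l}-e_{v_l'}$.
The law of $\xi$ is unchanged by independent random signs.
By \eqref{eq:holder} for these signs, and then the Cauchy--Schwarz inequality,
\[
4\,\Exp\Bigl(\sum_{v\in E'}e_v\Bigr)_+\ge\Exp\Bigl|\sum_l\xi_l\Bigr|\ge\frac{\Exp\|\xi\|_2}{\sqrt3}\ge\sqrt{r/3}\ \Exp|\xi_1|.
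\]
Since $\Exp[\xi_1|v_1]=Be_{v_1}/(B-1)$, we have $\Exp|\xi_1|\ge\|e\|_1/B$.
Finally, $4\sqrt3<7$.
\end{proof}

The next lemma uses the characteristic function method for concentration functions \citep{Esseen}.

\begin{lem}\label{spread}
Let $\gamma=10^{-5}$.
If $X_1,\dots,X_D$ are i.i.d.\ and nonnegative, with $\Pr(X_1\le1/(2D))\ge1/2$, then their sum $X$ satisfies $\Pr(|X-1|>\gamma/\sqrt D)\ge\gamma$.
\end{lem}

\begin{proof}
Suppose not, and let $\varphi$ be the characteristic function of $X_1$.
For $0\le t\le\sqrt D$,
\[
|\varphi(t)|^D\ge\Exp\cos(t(X-1))\ge1-\gamma^2/2-2\gamma\ge1-3\gamma.
\]
Hence $\Exp[1-\cos(t(X_1-X_2))]=1-|\varphi(t)|^2\le-2\log|\varphi(t)|\le12\gamma/D$.
Average over $t\in[0,\sqrt D]$ and use $1-(\sin u)/u\ge\min\{1,u^2\}/7$ to get
\[
\Exp\min\{1,D(X_1-X_2)^2\}\le84\gamma/D.
\]
Let $W_l=(X_l-1/(2D))_+$ and $\delta=168\gamma$.
We have $|X_1-X_2|\ge W_1$ whenever $X_2\le1/(2D)$, so $\Exp\min\{1,DW_1^2\}\le\delta/D$.
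It follows that
\[
\Pr\bigl(\max_lW_l>D^{-1/2}\bigr)\le\delta,\qquad\Exp\sum_l\min\{W_l,D^{-1/2}\}\le\sqrt\delta.
\]
Thus $\Pr(\sum_lW_l\ge1/4)\le\delta+4\sqrt\delta<1/2$.
Since $X\le1/2+\sum_lW_l$, we get $\Pr(X<3/4)>1/2$, a contradiction.
\end{proof}

In the following hypergraph, the weights $x_E=1/D$ cover every vertex exactly once, but weights concentrated on a minority of the edges cannot do so accurately.

\begin{lem}\label{hypergraph}
There are absolute constants $\Lambda\ge1$ and $c_0>0$ such that, for all integers $D\ge2$ and $B\ge\Lambda D$, some finite hypergraph $(V,\Ecal)$ has the following properties.
\begin{description}
\item[(i)] Every edge has $B$ vertices, every vertex lies in $D$ edges, and two distinct edges share at most one vertex.
\item[(ii)] If $x\in[0,\infty)^{\Ecal}$ and at most a quarter of the edges have $x_E>1/(2D)$, then
\[
\frac1{|V|}\sum_{v\in V}\Bigl|1-\sum_{E\ni v}x_E\Bigr|\ge\frac{c_0}{\sqrt D}.
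\]
\end{description}
\end{lem}

\begin{proof}
Let $s$ be a large multiple of $2D$, and take $N=sB/(2D)$ vertices.
Each vertex independently draws $D$ labels from $[s]$, uniformly and with replacement.
Let $a_v\in\Rbb^s$ be its vector of label counts.
Call $x\in[0,\infty)^s$ \emph{sparse} if at most half of its entries exceed $1/(2D)$.
Say that $v$ \emph{detects} $x$ if $|\langle a_v,x\rangle-1|>\gamma/\sqrt D$.
By Lemma~\ref{spread}, a vertex detects a given sparse $x$ with probability at least $\gamma$.

We use the following uniform law of large numbers \citep[Theorem~8.3.23]{Vershynin}.
For $N$ i.i.d.\ points and a class of sets of VC dimension $\nu\ge1$, the expected supremum of the absolute difference between empirical and true probabilities is $O(\sqrt{\nu/N})$.
Open half-spaces in $\Rbb^s$ have $\nu=s+1$, so this bound is $O(\Lambda^{-1/2})$.
Detection is membership in one of two disjoint half-spaces.
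If $\Lambda$ is a sufficiently large absolute constant, Markov's inequality thus shows that, with probability at least $3/4$, every sparse $x$ is detected by at least $3\gamma N/4$ vertices.

Delete a vertex if it draws a label twice, if it shares two labels with another vertex, or if one of its labels is drawn at least $B$ times by the other vertices.
The first two events have probabilities at most $D^2/s$ and $ND^4/s^2$, which tend to zero as $s\to\infty$.
The number of draws of a given label by the other vertices has mean and variance at most $B/2$.
By Chebyshev's inequality, the third event has probability at most $2D/B\le2/\Lambda$.
For $\Lambda\ge64/\gamma$ and large $s$, at most $\gamma N/4$ vertices are therefore deleted, with probability at least $3/4$.

Fix an outcome with both properties.
Each remaining vertex has $D$ distinct labels, each label $l$ belongs to $b_l\le B$ remaining vertices, and two labels share at most one remaining vertex.
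Every sparse $x$ is detected by at least $\gamma N/2$ remaining vertices.

It remains to equalize the sizes of the edges.
For $u\in[D]^B$, let $u_{-j}$ denote $u$ with its $j$th coordinate removed.
For each $(l,u)\in[s]\times[D]^B$, form an edge consisting of
\[
(v,u)\ \text{ for the remaining $v$ with label $l$},\qquad(l,j,u_{-j})\ \text{ for }j=1,\dots,B-b_l.
\]
A vertex of either type lies in exactly $D$ edges.
Edges with different labels can share only a vertex of the first type, and at most one.
Distinct edges $(l,u)$ and $(l,u')$ share $(l,j,u_{-j})$ only if $u$ and $u'$ differ exactly in coordinate $j$.
This proves (i), and counting incidences gives $|V|=2ND^B$.

For $x$ as in (ii), the vector $(x_{(l,u)})_{l\in[s]}$ is sparse for at least half of the $u$.
Hence at least $\gamma ND^B/4=\gamma|V|/8$ vertices contribute more than $\gamma/\sqrt D$ to the sum in (ii).
We can take $c_0=\gamma^2/8$.
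\end{proof}

\begin{lem}\label{signs}
Let $(\pi_i)_{i\in I}$ be finitely many probability vectors with entries at most $1/n$.
There is a random $\epsilon\in\{-1,1\}^I$, with the same law as $-\epsilon$, such that for all vectors $a$ and $w$,
\[
\Exp\Bigl(\sum_ia_i\epsilon_i\Bigr)^2\le80\|a\|_2^2,\qquad\Exp\Bigl\langle w,\sum_i\epsilon_i\pi_i\Bigr\rangle^2\le\frac{80}{n}\|w\|_2^2.
\]
\end{lem}

\begin{proof}
\citet[Theorem~1.3 of the arXiv version]{BDGL} show that, for any vectors $v_i$ of Euclidean norm at most one, there are random signs with
\[
\Exp\exp\Bigl\langle\lambda,\sum_i\epsilon_iv_i\Bigr\rangle\le\exp(20\|\lambda\|_2^2)\quad\text{for all }\lambda.
\]
Expanding at $\lambda=0$ gives $\Exp\langle\lambda,\sum_i\epsilon_iv_i\rangle^2\le40\|\lambda\|_2^2$.
Apply this to $v_i=(\sqrt n\,\pi_i,\mathbf e_i)/\sqrt2$, where $\mathbf e_i$ is the $i$th standard basis vector of $\Rbb^I$, with $\lambda=(0,a)$ and $\lambda=(w,0)$.
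Multiplying $\epsilon$ by one independent uniform sign makes its law symmetric and preserves both bounds.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Aronow(2012)]{Aronow}
Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. \emph{Sociological Methods \& Research}, 41, 3--16.
\bibitem[Athey et al.(2018)]{Athey}
Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact p-values for network interference. \emph{J. Amer. Statist. Assoc.}, 113, 230--240.
\bibitem[Aumann et al.(1983)]{Aumann}
Aumann, R. J., Katznelson, Y., Radner, R., Rosenthal, R. W. and Weiss, B. (1983). Approximate purification of mixed strategies. \emph{Math. Oper. Res.}, 8, 327--341.
\bibitem[Bansal et al.(2019)]{BDGL}
Bansal, N., Dadush, D., Garg, S. and Lovett, S. (2019). The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{Theory of Computing}, 15. arXiv:1708.01079.
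\bibitem[Basse et al.(2019)]{Basse}
Basse, G. W., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. \emph{Biometrika}, 106, 487--494.
\bibitem[Dvoretzky et al.(1951)]{DWW}
Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.}, 22, 1--21.
\bibitem[Dwivedi and Mackey(2024)]{DM}
Dwivedi, R. and Mackey, L. (2024). Kernel thinning. \emph{J. Mach. Learn. Res.}, 25.
\bibitem[Esseen(1968)]{Esseen}
Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9, 290--308.
\bibitem[Gao et al.(2026)]{Gao}
Gao, C., Harshaw, C., S\"avje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.
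\bibitem[Harshaw et al.(2024)]{HSSZ}
Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.}, 119, 2934--2946.
\bibitem[Hennessy et al.(2016)]{Hennessy}
Hennessy, J., Dasgupta, T., Miratrix, L., Pattanayak, C. and Sarkar, P. (2016). A conditional randomization test to account for covariate imbalance in randomized experiments. \emph{J. Causal Inference}, 4, 61--80.
\bibitem[Johnson(1974)]{Johnson}
Johnson, D. S. (1974). Approximation algorithms for combinatorial problems. \emph{J. Comput. System Sci.}, 9, 256--278.
\bibitem[Krieger et al.(2020)]{Krieger}
Krieger, A. M., Azriel, D., Sklar, M. and Kapelner, A. (2020). Improving the power of the randomization test. arXiv:2008.05980.
\bibitem[Lov\'asz et al.(1986)]{LSV}
Lov\'asz, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7, 151--160.
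\bibitem[Puelz et al.(2022)]{Puelz}
Puelz, D., Basse, G., Feller, A. and Toulis, P. (2022). A graph-theoretic approach to randomization tests of causal effects under general interference. \emph{J. R. Stat. Soc. B}, 84, 174--204.
\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Yanagi and Sei(2022)]{YS}
Yanagi, M. and Sei, T. (2022). Improving randomization tests under interference based on power analysis. arXiv:2203.10469.
\bibitem[Zhang and Zhao(2023)]{Zhang}
Zhang, Y. and Zhao, Q. (2023). What is a randomization test? \emph{J. Amer. Statist. Assoc.}, 118, 2928--2942.
\end{thebibliography}

\end{document}
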